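# Dichotomies for Inference in Bayesian Logic Programs

Claude

*Autonomous unpublished manuscript*

A Bayesian logic program reuses finitely many probability tables and combining rules in networks of unbounded size. We determine which of these quantitative components admit efficient inference, for all finite domains and rational probabilities. For each of them, exact inference either takes polynomial time on every network or is #P-hard. This holds for any polynomial-time combining rules that act on the multiset of their inputs, and for any restriction on what may be observed. The criterion is decidable when the rules are finite-state. For rules with regular supports we prove a second dichotomy: deciding whether evidence is consistent is in P or NP-complete. The dichotomies for constraint satisfaction, and for its counting version with nonnegative rational weights, are the special case of networks with two layers.

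## 1. Introduction

A Bayesian network [Pea88] has a qualitative component, its graph, and a quantitative component, its tables. Inference is #P-hard in general [Coo90,Rot96], and much effort has gone into finding the easy cases. On the qualitative side the answer is essentially known: if the tables are arbitrary, then what matters is treewidth [KBG10].

First order models raise the opposite question. In the Bayesian logic programs of Kersting and De Raedt [KD01], the tables and combining rules are fixed once, and the graph is generated from a database such as a pedigree. The modeller chooses the tables but has no control over the treewidth. The query procedure of [KD01] builds the relevant network and passes it to a general inference engine; faster methods are left to future work. Which quantitative components allow efficient inference, whatever graph the logic produces? Answers are known for some Boolean connectives [CM18], but we know of no general classification.

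One might try to apply the dichotomies for constraint satisfaction problems (CSP) and their counting versions (#CSP) to the tables. This gives the wrong answer. A constraint can be imposed on any variables, whereas a Bayesian network is acyclic and assigns exactly one table to each variable. A noisy copy of a bit is #P-hard as a constraint, but as a table it generates only forests. Moreover, combining rules produce tables of unbounded arity and exponential size.

Our main contribution is a complete classification. We call a quantitative component a *library*.

1. Exact inference takes polynomial time if the library is *balanced*, and is #P-hard otherwise (Theorem 4.1).
2. Balance is decidable for finite-state combining rules (Theorem 5.2).
3. For rules with regular supports, consistency of evidence is in P if an explicit finite structure has a cyclic polymorphism of a given arity. Otherwise it is NP-complete (Theorem 6.3).

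The algorithms apply to every program with the given library. The hardness results hold for one function-free program with that library.

Section 2 gives an example and the background. Section 3 defines libraries and balance. Sections 4, 5 and 6 prove the three results. Section 7 gives applications and a limit of the classification. Section 8 discusses related work and Section 9 concludes.

## 2. Preliminaries

We write $[\,\cdot\,]$ for the indicator of a condition and $\operatorname{supp} f$ for the set on which $f$ is positive. #P-hardness refers to polynomial-time Turing reductions.

### 2.1. A motivating example: inheritance

Consider the following program, together with a database of `founder` and `parents` facts.

```
gene(X) | founder(X).
gene(X) | parents(X,Y,Z), gene(Y), gene(Z).
```

Founders have uniformly distributed values, and any value may be observed. We compare two tables for the second clause.

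- In the *Mendelian* table the values are $0,\frac12,1$. A child receives the average of two independent bits whose means are the values of its parents.
- In the *parity* table the values are pairs $(s,t)$ of bits. The child's $s$ is the sum modulo 2 of the parents' $s$. Its $t$ equals that of the first parent with probability $\frac23$.

The graphs are the same in both cases, and their treewidth is unbounded. We will see that inference is #P-hard for the first table and polynomial for the second.

### 2.2. Bayesian logic programs

We recall the semantics of [KD01]. The random variables are the atoms in the least Herbrand model of the program. Each ground clause whose body lies in that model contributes a conditional distribution for its head. A combining rule merges the contributions to the same head. If the dependency graph is acyclic and every atom has finitely many ancestors, then a query can be answered in its *support network*. This consists of the atoms in the query and their ancestors.

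Database facts are true with probability one, so we omit them from the network. A fixed function-free program can be grounded in time polynomial in the size of the database.

### 2.3. Two results from complexity theory

A nonnegative matrix has *block rank one* if any two of its rows are linearly dependent or have disjoint supports. This property survives deleting rows or columns and multiplying them by nonnegative numbers.

**Theorem 2.1** ([BG05]). *Let $H$ be a symmetric nonnegative rational matrix that does not have block rank one. Then it is #P-hard to compute, for a given graph $G$,*
$$Z_H(G)=\sum_{\xi}\prod_{uv\in E(G)}H(\xi(u),\xi(v)),$$
*where $\xi$ ranges over the maps from $V(G)$ to the index set of $H$.*

A *template* is a finite set with finitely many relations. Its CSP asks whether a given conjunction of these relations is satisfiable. A *polymorphism* of a family of relations is an operation under which every relation is closed, the operation being applied coordinatewise. An operation $f$ is *cyclic* if $f(a_1,\dots,a_p)=f(a_2,\dots,a_p,a_1)$ for all arguments.

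**Theorem 2.2.** *(a) If a template has a cyclic polymorphism of arity at least 2, then its CSP is in P* [Bul17,Zhu20]. *(b) If $p$ is a prime larger than the size of the domain and there is no cyclic polymorphism of arity $p$, then its CSP is NP-complete* [BJK05,BK12].

These results are often stated for cores and idempotent operations. The form above follows by retracting the template onto its core.

## 3. Isolating the Quantitative Component

### 3.1. Libraries

**Definition 3.1** (*library*). A library $\Gamma$ consists of the following.

1. Finitely many predicates $r$, with pairwise disjoint, finite, nonempty domains $D(r)$. Their union is $D$.
2. Finitely many *clause types* $c$, each with a head predicate and a possibly empty list of body predicates. A *letter* is a pair $(c,u)$, where $u$ is a joint state of the body of $c$.
3. For each $r$, a *combining rule* $\mathrm{comb}_r$ that maps the admissible multisets of letters with head $r$ to rational distributions on $D(r)$. The admissible multisets are either all those of size one (an *identity rule*) or all nonempty ones. The rule runs in time polynomial in the number of letters, counted with multiplicity.
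4. A family of *permitted observations*, each a subset of some $D(r)$.

The tables are part of the combining rules. For example, noisy-or and the mean first look up the table row of each letter and then merge the rows. Aggregates such as the median are also covered. We exclude rules that inspect the names of ground atoms. The setting of [KD01] permits all singleton observations; item 4 also allows hidden predicates and one-sided evidence.

A *gate* $\theta$ is a list $(c_1,\dots,c_m)$ of clause types with a common head $r$, where $m\ge1$, and $m=1$ if $r$ has an identity rule. Its arguments are the concatenated bodies, and
$$\theta(y\mid u_1,\dots,u_m)=\mathrm{comb}_r\big(\{(c_1,u_1),\dots,(c_m,u_m)\}\big)(y).$$
A *network* is a sequence of nodes. Each node has a gate and a list of earlier nodes, of the right predicates, as arguments. Arguments may repeat. *Evidence* $e$ is a list of statements "node $x$ has a value in $O$", with $O$ permitted. A *solution* is an assignment of positive probability that satisfies the evidence.

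**Definition 3.2** (*inference problems*). Given a network and evidence $e$, the problem $\mathrm{INF}(\Gamma)$ asks for $P(e)$. The problem $\mathrm{CONS}(\Gamma)$ asks whether $P(e)>0$.

By the chain rule, $\mathrm{INF}(\Gamma)$ is equivalent to computing $P(q\mid e)$ for lists $q,e$ of permitted statements with $P(e)>0$.

Every finite support network of a program with library $\Gamma$, listed with its ground clauses, is a network in this sense. This includes programs with functors. Conversely, let the *free program* of $\Gamma$ contain, for each clause type $c$, the clause
$$r(X)\mid \mathit{link}_c(I,X,Y_1,\dots,Y_k),\ s_1(Y_1),\dots,s_k(Y_k).$$
Here $\mathit{link}_c$ is a database predicate and $I$ names the ground clause. Under an identity rule $I$ can be omitted, as in Section 2.1. Every network arises from the free program by writing down one fact for each entry of each gate. Hence our two problems are exactly the inference problems of the free program, with the database and evidence as input.

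### 3.2. Likelihoods

A *fragment* is a network with evidence in which some initial nodes, the *inputs*, have a predicate but no gate. Its *likelihood* $L(x)$ is the probability of the evidence when the inputs are set to $x$. For a list $J$ of positions, $x_J$ is the list of the corresponding entries of $x$.

**Lemma 3.3.** *The likelihoods form the smallest class of functions that contains the constant 1 and the indicators of permitted observations, and is closed under*

1. *renaming, that is, permuting and identifying variables and adding unused ones;*
2. *products;*
3. *elimination, which turns $L(x,y)$ into $\sum_y\theta(y\mid x_J)L(x,y)$ for a gate $\theta$.*

*Proof.* Renaming rewires the inputs. For a product, join two fragments along their inputs and keep their other nodes apart. For elimination, give the input $y$ the gate $\theta$. Conversely, every likelihood is obtained from the indicator of its evidence by eliminating the non-input nodes in reverse order. □

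### 3.3. Balanced libraries

Not every input can be supplied by a network. For sets $A_1,\dots,A_k$ of states of the arguments of a gate $\theta$, put
$$\theta[A_1,\dots,A_k]=\bigcup_{u\in A_1\times\dots\times A_k}\operatorname{supp}\theta(\cdot\mid u).$$
The *sorts* are the smallest family of subsets of $D$ closed under these operations, including those with $k=0$.

For each sort $A$ we fix a *generator*: a network without evidence, with a distinguished node whose distribution $\pi_A$ has support exactly $A$. Generators exist by induction, using a separate generator for each argument.

In any network, we assign to a node with gate $\theta$ the sort $\theta[A_1,\dots,A_k]$, where the $A_i$ are the sorts of its arguments. With probability one, every node takes a value in its sort.

**Definition 3.4** (*balance*). A library is *balanced* if the following holds for every likelihood $L(x,x')$ whose variables are split into two groups. Whenever each variable is restricted to a sort, the matrix with rows $x$ and columns $x'$ has block rank one.

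**Example 3.5.** For the Mendelian table, observing that a child has value $\frac12$ gives the likelihood $y(1-z)+z(1-y)$. Its rows for $y=0$ and $y=\frac12$ are $(0,\frac12,1)$ and $(\frac12,\frac12,\frac12)$. So this library is not balanced.

For the parity table, the $s$-bits obey linear equations and the $t$-bits form a forest. Every likelihood is therefore a constant, times the indicator of a system of linear equations in the $s$-bits, times a product of functions of single $t$-bits. So this library is balanced. As a #CSP constraint the same table is #P-hard [CCL16], since it contains the submatrix $\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$. □

## 4. Exact Inference

**Theorem 4.1** (*dichotomy for inference*). *If $\Gamma$ is balanced, then $\mathrm{INF}(\Gamma)$ is solvable in polynomial time. Otherwise it is #P-hard, even on networks of bounded depth and in-degree.*

The algorithm eliminates the nodes in reverse order. Each intermediate function is a likelihood, but it may depend on all remaining nodes. We show that it has a short description, and that this description can be carried through a combining rule. The tables themselves need not have block rank one between child and parents.

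### 4.1. Unbalanced libraries

Let a likelihood $L(x,x')$ and a choice of sorts give a matrix $M$ that does not have block rank one. Let $\rho$ and $\rho'$ be the distributions of $x$ and $x'$ under independent generators. Choose a positive integer $N$ such that $N\rho$ and $N\rho'$ are integral. Form $\widetilde M$ by repeating row $x$ exactly $N\rho(x)$ times and column $x'$ exactly $N\rho'(x')$ times. All these multiplicities are positive, so Theorem 2.1 applies to
$$H=\begin{pmatrix}0&\widetilde M\\ \widetilde M^{\top}&0\end{pmatrix}.$$

The function $Z_H$ is multiplicative over connected components and vanishes on graphs that are not bipartite. Let $G$ be connected and bipartite, with sides $U,V$. For each vertex of $U$, take fresh generators for $x$. For each vertex of $V$, take fresh generators for $x'$. For each edge, attach a copy of the fragment of $L$ to the generators at its ends.

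Let $P_{U,V}$ be the probability of all the evidence in this network. Then
$$Z_H(G)=N^{|U|+|V|}\,(P_{U,V}+P_{V,U}).$$
This proves the hardness part of Theorem 4.1.

### 4.2. Slices

For the rest of Section 4, $\Gamma$ is balanced. The algorithm must distinguish cases according to the value of a node, even if that value cannot be observed. We therefore enlarge the class of likelihoods.

**Definition 4.2** (*slice*). A slice is a function on a product $A_1\times\dots\times A_n$ of sorts that has the form
$$F(x)=\kappa\cdot L(x,z)\cdot\prod_{i\in I}[x_i=a_i].$$
Here $\kappa\ge0$ is rational, $L$ is a likelihood, $a_i\in A_i$, and $z$ is a fixed tuple each of whose entries lies in some sort. The factors $[x_i=a_i]$ are *pins*.

**Lemma 4.3.** *A slice has block rank one for every split of its variables. Slices are closed under products, renamings that respect sorts, substitution of a value for a variable, and averaging a variable of sort $A$ against $\pi_A$.*

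*Proof.* Count the variables of $z$ among the row variables. The matrix of $F$ is then obtained from that of $L$ by deleting rows and multiplying rows and columns by nonnegative numbers.

The first three closure properties follow from the definition and Lemma 3.3. Averaging a pinned variable is a substitution followed by scaling. Averaging any other variable amounts to attaching a generator. □

**Lemma 4.4.** *There are operations $\varphi_A:A^3\to A$, one for each sort, with*
$$\varphi_A(a,b,b)=\varphi_A(b,b,a)=a,$$
*such that the support of every slice is closed under their coordinatewise application $\varphi$.*

*Proof.* Take one variable of sort $A$ for each pair $(A,t)$ with $t\in A^3$. An assignment to these variables is a family of ternary operations. For $j=1,2,3$, let $\xi^j$ assign $t_j$ to $(A,t)$.

Consider the slices in these variables that are positive at $\xi^1,\xi^2,\xi^3$. They are closed under products and have finitely many supports. So one of them, $F^*$, has a support contained in all the others.

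Every $\varphi\in\operatorname{supp}F^*$ preserves the support of every slice $F$. Indeed, let $t^1,t^2,t^3\in\operatorname{supp}F$, and rename variable $i$ of $F$ to $(A_i,(t^1_i,t^2_i,t^3_i))$. The result is positive at each $\xi^j$, and hence at $\varphi$. Applying this to a pin gives $\varphi_A(a,a,a)=a$.

Now take the variables $(A,(a,b,b))$ with $a\ne b$ as row variables, and the variables $(A,(b,b,a))$ with $a\ne b$ as column variables. Average $F^*$ over all the others, obtaining a matrix $M$. On either side, let $\alpha$ give each variable its value $a$, and let $\beta$ give it its value $b$.

The assignments $\xi^1,\xi^2,\xi^3$ show that $M(\alpha,\beta)$, $M(\beta,\beta)$ and $M(\beta,\alpha)$ are positive. Block rank one forces $M(\alpha,\alpha)>0$. So $(\alpha,\alpha)$ extends to some $\varphi\in\operatorname{supp}F^*$, and this $\varphi$ satisfies the identities. □

The sorts, the distributions $\pi_A$ and the operations $\varphi_A$ depend only on $\Gamma$. They are built into the algorithm.

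### 4.3. Summaries

Let $F$ be a slice on $A_1\times\dots\times A_n$. The *mass* of a prefix $z$ of length at most $n$ is
$$\mu(z)=\sum_{x\text{ extends }z}F(x)\prod_{j=1}^n\pi_{A_j}(x_j).$$
A value $a$ *follows* $z$ if $\mu(z,a)>0$. Consider the matrix $\mu(z,a)$ whose rows are the prefixes of length $i-1$. By Lemma 4.3 it has block rank one, and its row sums are $\mu(z)$. This has two consequences.

- The sets of followers of two such prefixes are equal or disjoint.
- If $a$ follows $z$, then $s_i(a)=\mu(z,a)/\mu(z)$ does not depend on $z$.

A *witness* for $(i,a)$ is a tuple in $\operatorname{supp}F$ whose $i$th entry is $a$. A subset of $\operatorname{supp}F$ is *complete* if it contains a witness for every pair that has one.

**Definition 4.5** (*summary*). A summary of $F$ contains the total mass $\mu()$. For each $(i,a)$ that has a witness, it also contains $s_i(a)$ and a witness $w^{i,a}$. Whenever $a$ and $b$ follow a common prefix of length $i-1$, the tuples $w^{i,a}$ and $w^{i,b}$ must agree before position $i$.

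In the next two lemmas we count arithmetic operations. Bit lengths are bounded in Section 4.4.

**Lemma 4.6.** *(a) A summary allows $\mu$ to be evaluated in polynomial time. (b) A summary can be computed in polynomial time from an oracle for $\mu$ and a complete set of witnesses.*

*Proof.* (a) If $\mu()=0$, return 0. Otherwise scan the given prefix $z$, keeping a tuple $t\in\operatorname{supp}F$ that agrees with $z$ before the current position $i$. Initially $t$ is any stored witness.

Put $a=t_i$ and $b=z_i$. Test whether $w^{i,b}$ exists and agrees with $w^{i,a}$ before position $i$. If not, then $b$ does not follow $(z_1,\dots,z_{i-1})$, and we return 0. Otherwise replace $t$ by $\varphi(t,w^{i,a},w^{i,b})$. By Lemma 4.4, this tuple is in the support and agrees with $z$ up to and including position $i$. At the end, return $\mu()\prod_i s_i(z_i)$.

(b) With the oracle, a prefix of positive mass can be extended, one entry at a time, to a tuple in the support. Fix $i$. Choose a given witness $t$ for which $w^{i,t_i}$ is still undefined. For every $b$ that follows $(t_1,\dots,t_{i-1})$, extend $(t_1,\dots,t_{i-1},b)$ to obtain $w^{i,b}$, and compute $s_i(b)$. Repeat while such a $t$ exists. Since the sets of followers are equal or disjoint, the result is a summary. □

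**Lemma 4.7.** *Given summaries of the operands, a summary of each of the following can be computed in polynomial time:*

1. *a slice with its variables permuted;*
2. *a slice multiplied by a pin, or with a value substituted for a variable;*
3. *a sum $\sum_j\kappa_jF_j$ of slices on the same variables, with $\kappa_j\ge0$, provided that the sum is itself a slice.*

*Proof.* In each case we supply the masses and witnesses needed for Lemma 4.6(b).

(1) It suffices to exchange the variables at positions $i$ and $i+1$. The old witnesses, with these entries exchanged, are complete. A new mass of length other than $i$ is an old mass. A new mass of length $i$ is a sum of at most $|D|$ old masses of length $i+1$. We build a fresh summary after each exchange.

(2) Move the variable to the front, and let $a$ be the value. After pinning, the total mass is $\mu(a)$. A nonempty prefix keeps its mass if it starts with $a$, and has mass 0 otherwise.

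For witnesses, extend the prefix $(a)$ if its mass is positive. Then, for each other variable, move that variable to the second position in a temporary copy and extend every prefix $(a,b)$ of positive mass. These tuples form a complete set.

For substitution, delete the first entry of these witnesses and use the masses $\mu(a,z)/\pi_A(a)$, where $A$ is the sort of the variable. In both cases, finish by restoring the order of the variables.

(3) Masses are linear in the function. The witnesses of the $F_j$ with $\kappa_j>0$ together form a complete set. □

### 4.4. The query-answering procedure

*Proof of the algorithmic part of Theorem 4.1.* Let the nodes be $x_1,\dots,x_n$, with sorts $A_1,\dots,A_n$. Let $L_k$ be the likelihood of all the evidence when the first $k$ nodes are made inputs, restricted to $A_1\times\dots\times A_k$. Then $L_0=P(e)$.

The function $L_n$ is a product of indicators of single variables. Its masses and witnesses are immediate, so we have its summary. It remains to pass from $L_k$ to $L_{k-1}$.

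Let node $k$ have predicate $r$ and gate $(c_1,\dots,c_m)$. Let $J_i$ list the arguments belonging to $c_i$, and let $B_i$ be the product of their sorts. Define sets of multisets of letters by
$$\mathcal H_m=\{\emptyset\},\qquad \mathcal H_{j-1}=\{h+(c_j,u): h\in \mathcal H_j,\ u\in B_j\}.$$
If $\Gamma$ has $\lambda$ letters, then $|\mathcal H_j|\le(m+1)^\lambda$. The sort $A_k$ is the union of the supports of $\mathrm{comb}_r(h)$ over $h\in\mathcal H_0$. In particular, the sorts of all nodes can be computed beforehand in polynomial time.

For $0\le j\le m$, $h\in\mathcal H_j$ and $x\in A_1\times\dots\times A_{k-1}$, put
$$G_{j,h}(x)=\sum_{y\in D(r)}\mathrm{comb}_r\big(\{(c_1,x_{J_1}),\dots,(c_j,x_{J_j})\}+h\big)(y)\;L_k(x,y).$$
Only values $y\in A_k$ contribute to this sum.

Each $G_{j,h}$ is a slice. To see this, eliminate $y$ with the gate of node $k$, but use fresh inputs as the arguments of $c_{j+1},\dots,c_m$. Then substitute values for these inputs that produce the multiset $h$.

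We have
$$G_{0,h}(x)=\sum_{y\in A_k}\mathrm{comb}_r(h)(y)\,L_k(x,y),$$
$$G_{j,h}(x)=\sum_{u\in B_j}[x_{J_j}=u]\;G_{j-1,\,h+(c_j,u)}(x)\qquad(j\ge1),$$
and $G_{m,\emptyset}=L_{k-1}$. The first equation is a nonnegative combination of substitutions. In the second, $[x_{J_j}=u]$ is a product of pins. Both left-hand sides are slices, so Lemma 4.7 computes their summaries. In total we use polynomially many operations, each of which produces a fresh summary.

Finally we bound the numbers. A gate of length $m$ has at most $(m+1)^\lambda$ distinct rows, each of polynomial bit length. So its entries have a common denominator of polynomial bit length. Let $Q$ be the product of these denominators over all nodes. Every function that we summarize takes values in $[0,1]$ that are multiples of $1/Q$. Its masses and their ratios therefore have polynomial bit length in lowest terms. The other intermediate numbers are sums of products of polynomially many of these numbers, gate entries and constants. □

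The summaries also let us evaluate $L_k$ at any point. This gives the posterior distribution of each node given the earlier nodes, namely $\theta(y\mid x_J)L_k(x,y)/L_{k-1}(x)$. Thus a balanced library also permits exact sampling from the posterior, hidden nodes included, in expected polynomial time.

## 5. Deciding Balance

Definition 3.4 quantifies over infinitely many fragments. We now reduce it to a finite computation.

**Definition 5.1** (*finite-state rule*). A combining rule is finite-state if it is an identity rule, or if it is given in the form
$$\mathrm{comb}_r(\{\ell_1,\dots,\ell_m\})(y)=v\,M_{\ell_1}\cdots M_{\ell_m}\,w_y$$
with nonnegative rational vectors $v,w_y$ and square matrices $M_\ell$.

This covers every rule that draws an independent value from each table row and merges the values by a commutative, associative operation on a finite set. Noisy-or and noisy-max are examples.

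**Theorem 5.2.** *It is decidable whether a given library with finite-state combining rules is balanced.*

*Proof.* **Sorts.** By nonnegativity, the support of $vM_{\ell_1}\cdots M_{\ell_m}$ can be tracked by a deterministic finite automaton, and it determines the support of the output. Suppose some sorts are known. Read clause types with known sorts as arguments, and track the set of possible automaton states. Only finitely many such sets are reachable, and they yield all the sets $\theta[A_1,\dots,A_k]$. Iterating computes all sorts.

**A single identity.** A nonnegative matrix $M$ has block rank one exactly when, for all rows $a,b$ and columns $a',b'$,
$$M(a,a')\,M(b,a')\,\big(M(a,a')M(b,b')-M(a,b')M(b,a')\big)=0.$$
Take one row variable and one column variable for each ordered pair of values that lie in a common sort. On either side, let $\alpha$ assign the first member of each pair and $\beta$ the second.

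Any violation of balance can be renamed to these variables, by identifying variables on the same side that carry the same pair of values. Hence $\Gamma$ is balanced exactly when every likelihood in these variables satisfies
$$L(\alpha,\alpha)^2L(\beta,\alpha)L(\beta,\beta)=L(\alpha,\alpha)L(\alpha,\beta)L(\beta,\alpha)^2. \tag{5.1}$$

**Refinement.** A *stack* $\mathbf x=(x^1,\dots,x^4)$ consists of four assignments to the same variables. Put $L(\mathbf x)=\prod_jL(x^j)$. Equation (5.1) says that two particular stacks agree on every likelihood.

Let $\mathcal L_0$ consist of the products of observation indicators, including the empty product. Let $\mathcal L_{k+1}$ consist of the products of members of $\mathcal L_k$ and of their one-step eliminations. Each class is closed under products and renaming, and their union contains all likelihoods. Write $\mathbf x\equiv_k\mathbf x'$ if the two stacks agree on $\mathcal L_k$.

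A pair of stacks gives each variable eight values. Call the set of these 8-tuples the *profile* of the pair. By closure under renaming, whether $\mathbf x\equiv_k\mathbf x'$ depends only on the profile. Let $E_k$ be the set of profiles for which it holds. These are decreasing subsets of a finite set, and $E_0$ is computable.

Put $\theta(\mathbf y\mid\mathbf x_J)=\prod_j\theta(y^j\mid x^j_J)$. Then $\mathbf x\equiv_{k+1}\mathbf x'$ holds exactly when $\mathbf x\equiv_k\mathbf x'$ and
$$\sum_{\mathbf y}\theta(\mathbf y\mid\mathbf x_J)L(\mathbf x,\mathbf y)=\sum_{\mathbf y}\theta(\mathbf y\mid\mathbf x'_J)L(\mathbf x',\mathbf y)$$
for all $\theta$, $J$ and $L\in\mathcal L_k$.

Evaluation at a stack is a homomorphism from the multiplicative monoid of these $L$ to $(\mathbb Q,\cdot)$. Distinct homomorphisms of this kind are linearly independent, by Dedekind's lemma. So the last condition is equivalent to
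$$\sum_{\mathbf y:(\mathbf x,\mathbf y)\in K}\theta(\mathbf y\mid\mathbf x_J)=\sum_{\mathbf y:(\mathbf x',\mathbf y)\in K}\theta(\mathbf y\mid\mathbf x'_J) \tag{5.2}$$
for all $\theta$, $J$ and all classes $K$ of $\equiv_k$. These classes are determined by $E_k$. Thus $E_{k+1}=\Phi(E_k)$ for a map $\Phi$ that does not depend on $k$.

It remains to compute $\Phi$. Represent a profile by stacks with one variable for each of its 8-tuples. An identity rule gives finitely many choices of $(\theta,J)$.

For a rule with $q\times q$ matrices, $(\theta,J)$ is a nonempty word over the finite alphabet of clause types with argument positions. By taking fourth Kronecker powers, the difference of the two sides of (5.2) can be written as a row vector, times one matrix for each symbol, times a column vector, in dimension $2q^4$. The span of the row vectors reached by words of length $1,\dots,\ell$ grows strictly with $\ell$ until it is stable. So it suffices to test words of length at most $2q^4$.

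We compute $E_0,E_1,\dots$ until two consecutive sets agree. The sequence is constant from then on, and we look up the profile of (5.1). □

## 6. Consistency of Evidence

When exact inference is hard, one can still ask whether the evidence is possible at all. This depends only on the supports of the gates.

### 6.1. The set template

**Definition 6.1** (*regular supports*). A library has regular supports if each predicate $r$ has a deterministic finite automaton over its letters, with states $Q_r$, initial state $q_r$, transition function $\delta$ and outputs $\mathrm{out}(q)\subseteq D(r)$, that behaves as follows. After an admissible list of letters, its output is the support of the combined distribution. After any other list, its output is empty.

Finite-state rules have regular supports. So do the mean and every rule with strictly positive outputs. We take the sets $Q_r$ to be disjoint from each other and from $D$.

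**Definition 6.2** (*set template*). The domain of the template $\mathcal P(\Gamma)$ consists of all subsets of $D\cup\bigcup_rQ_r$. It has the following relations.

1. For each $r$, the sets $W$ with $q_r\in W$.
2. For each clause type $c$ with head $r$, the tuples $(W,U_1,\dots,U_k,W')$ such that $\delta(q,(c,u))\in W'$ for all $q\in W\cap Q_r$ and all body states $u\in U_1\times\dots\times U_k$.
3. For each $r$, the pairs $(W,V)$ such that $\mathrm{out}(q)\cap V\ne\emptyset$ for all $q\in W\cap Q_r$.
4. For each permitted observation $O$, the sets $V\subseteq O$.

Together, the first three relations say that however the parents choose from their sets, the child can choose from its own set.

**Theorem 6.3** (*dichotomy for consistency*). *Let $\Gamma$ have regular supports, and let $p$ be the least prime larger than $|D|$. If $\mathcal P(\Gamma)$ has a cyclic polymorphism of arity $p$, then $\mathrm{CONS}(\Gamma)$ is in P. Otherwise it is NP-complete, even on networks of bounded depth and in-degree.*

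Given the automata, the criterion can be checked by exhaustive search.

*Proof of the first assertion.* For a node $x$ with a gate of length $m$, introduce variables $V_x$ and $W_{x,0},\dots,W_{x,m}$. Impose relation 1 on $W_{x,0}$. Impose relation 2 on $W_{x,j-1}$, the variables $V_y$ of the arguments of the $j$th clause type, and $W_{x,j}$. Impose relation 3 on $(W_{x,m},V_x)$, and relation 4 for the evidence.

A solution of the network gives a solution of this CSP instance in singletons. Conversely, take a solution of the CSP instance, and choose values $x\in V_x$ in the order of the nodes. Once the arguments of $x$ have values, the run $q_0,\dots,q_m$ of the automaton satisfies $q_j\in W_{x,j}$. So we can choose $x\in\mathrm{out}(q_m)\cap V_x$. The result is a solution of the network. Now apply Theorem 2.2(a). □

Membership in NP is clear. For the second assertion, we will show that either a hard CSP can be embedded in the networks, or the polymorphism can be constructed.

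### 6.2. Entailment between assignments

For assignments to the same variables, write $x^1,\dots,x^k\vdash x'$ if every likelihood that is positive at all the $x^j$ is positive at $x'$. We view the assignments as the rows of a matrix. By renaming, entailment survives permuting, repeating and deleting columns. For $k=1$ it is a preorder.

**Lemma 6.4** (*extension*). *Suppose that $x^1,\dots,x^k\vdash x'$ and that $b^j\in\operatorname{supp}\theta(\cdot\mid x^j_J)$ for each $j$. Then some $d\in\operatorname{supp}\theta(\cdot\mid x'_J)$ satisfies $(x^1,b^1),\dots,(x^k,b^k)\vdash(x',d)$.*

*Proof.* Otherwise, for each such $d$ there is a likelihood $L_d$ that is positive at all $(x^j,b^j)$ and zero at $(x',d)$. Then $\sum_y\theta(y\mid x_J)\prod_dL_d(x,y)$ is positive at all $x^j$ and zero at $x'$, a contradiction. □

We next find a substitute for constants, which the permitted observations need not provide. For $C\subseteq D$, let $\iota_C$ be a tuple listing $C$. Call $C$ *pinnable* if some network with evidence has a tuple $z$ of nodes such that $z=\iota_C$ in some solution and $z\vdash\iota_C$ in every solution.

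The empty set is pinnable. Fix a maximal pinnable set $C$ with its network $N_C$ and nodes $z$, and write $\iota=\iota_C$. A *row set* is a set $T=\operatorname{supp}\theta(\cdot\mid u)$ where all entries of $u$ lie in $C$. To *add a node for $T$* to $N_C$ means to add a node with gate $\theta$ whose arguments are the nodes of $z$ corresponding to $u$.

**Lemma 6.5.** *For every row set $T$ and every $d\in T$, there is $d^*\in T\cap C$ with $(\iota,d)\vdash(\iota,d^*)$.*

*Proof.* Preorder $T$ by setting $a\le b$ when $(\iota,a)\vdash(\iota,b)$. Choose a maximal $d^*\ge d$. For each assignment not entailed by $(\iota,d^*)$, choose a likelihood that vanishes there and is positive at $(\iota,d^*)$. Let $L^*$ be their product.

Add to $N_C$ a node $y$ for $T$, and attach the fragment of $L^*$ to $(z,y)$. Some solution has $(z,y)=(\iota,d^*)$. In every solution,
$$(\iota,d^*)\vdash(z,y)\vdash(\iota,d')\quad\text{for some }d'\in T,$$
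by the choice of $L^*$ and Lemma 6.4. Maximality gives $d'\le d^*$, so $(z,y)\vdash(\iota,d^*)$. If $d^*$ were not in $C$, then $C\cup\{d^*\}$ would be a larger pinnable set. □

For a row set $T$, let $\Lambda_T$ be the family of all relations
$$\{y\in T^n: L(\iota,y)>0\},$$
where $L$ is a likelihood.

**Lemma 6.6.** *If some $\Lambda_T$ has no cyclic polymorphism of arity $p$, then $\mathrm{CONS}(\Gamma)$ is NP-hard on networks of bounded depth and in-degree.*

*Proof.* There are finitely many $p$-ary operations on $T$, so some finite subfamily has no such polymorphism. Since $p>|T|$, its CSP is NP-complete by Theorem 2.2(b).

Given an instance, add to $N_C$ one node for $T$ per variable. Call these nodes $y$. For each constraint, attach the fragment that defines it to $z$ and the relevant nodes of $y$.

A solution of the instance gives a solution of the network with $z=\iota$. Conversely, take a solution of the network. Then $z\vdash\iota$, and repeated use of Lemma 6.4 gives $(z,y)\vdash(\iota,y')$ with all entries of $y'$ in $T$. The likelihood of each constraint is positive at $(z,y)$, and hence at $(\iota,y')$. So $y'$ solves the instance. □

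### 6.3. Constructing the polymorphism

Assume from now on that every $\Lambda_T$ has a cyclic polymorphism $f_T$ of arity $p$. These operations need not preserve the supports of the gates. We use them to build a many-valued operation that is compatible with the gates.

Consider columns $(b;d)$ with $b=(b^1,\dots,b^p)\in D(r)^p$ and $d\in C\cap D(r)$ for some $r$. A set $R$ of such columns is a matrix with $p+1$ rows. Call $R$ *sound* if its first $p$ rows entail the last. Call it *cyclic* if $(b;d)\in R$ implies $(\sigma b;d)\in R$, where $\sigma$ is the cyclic shift. The empty set has both properties. Fix a maximal sound and cyclic $R$.

**Lemma 6.7.** *Let the arguments of a gate $\theta$ be filled with columns of $R$, giving rows $u^1,\dots,u^p,u'$. If $b^j\in\operatorname{supp}\theta(\cdot\mid u^j)$ for each $j$, then $(b;d)\in R$ for some $d\in\operatorname{supp}\theta(\cdot\mid u')$.*

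*Proof.* The set $T=\operatorname{supp}\theta(\cdot\mid u')$ is a row set. Let $x'$ be the last row of $R$.

Applying $\sigma^i$ to all the argument columns gives columns of $R$ whose last row is still $u'$. Using Lemma 6.4 once for each $i\in\mathbb Z_p$, we find $d_0,\dots,d_{p-1}\in T$ such that entailment still holds after the columns $(\sigma^ib;d_i)$ are appended to $R$.

Permuting the first $p$ rows preserves entailment, and a cyclic permutation of them maps $R$ to itself. So, for every $t\in\mathbb Z_p$, entailment also holds if we append the columns $(\sigma^ib;d_{i+t})$ instead. These $p$ extended matrices have the same first $p$ rows.

Let $L$ be any likelihood that is positive on those rows. The entries of $x'$ lie in $C$, so the relation
$$\{y\in T^p: L(x',y)>0\}$$
belongs to $\Lambda_T$. It contains every cyclic shift of $(d_0,\dots,d_{p-1})$. Applying $f_T$ to these shifts gives the constant tuple with entry $d=f_T(d_0,\dots,d_{p-1})$. Thus $L(x',d,\dots,d)>0$. With $d^*$ from Lemma 6.5, we get $L(x',d^*,\dots,d^*)>0$.

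The value $d^*\in T\cap C$ does not depend on $L$. Hence $R\cup\{(\sigma^ib;d^*):i\in\mathbb Z_p\}$ is sound and cyclic. By maximality, $(b;d^*)\in R$. □

*Proof of the second assertion of Theorem 6.3.* By Lemma 6.6, it suffices to construct a cyclic polymorphism of $\mathcal P(\Gamma)$ under the assumption of this subsection.

For each $r$, run $p+1$ copies of its automaton from $q_r$ on a common list of clause types, with arguments given by columns of $R$. Let $R'$ consist of $R$ and all columns of states reached in this way, including the initial ones. The set $R'$ is closed under shifting the first $p$ entries. Therefore
$$g(X^1,\dots,X^p)=\{d:(b;d)\in R'\text{ for some }b\in X^1\times\dots\times X^p\}$$
is a cyclic operation. We check that it preserves the four kinds of relations, writing $g(W)$ for $g(W^1,\dots,W^p)$.

1. If $q_r\in W^j$ for all $j$, then the initial column gives $q_r\in g(W)$.

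2. Take $q'\in g(W)\cap Q_r$ and a body state $u'$ with $u'_i\in g(U_i)$. The columns that witness these memberships provide states $q^j\in W^j\cap Q_r$ and body states $u^j\in\prod_iU_i^j$. By hypothesis, $\delta(q^j,(c,u^j))\in W'^j$. The column of successor states is in $R'$, so $\delta(q',(c,u'))\in g(W')$.

3. Take $q'\in g(W)\cap Q_r$, witnessed by a column with $q^j\in W^j$. Choose $b^j\in\mathrm{out}(q^j)\cap V^j$. Since $\mathrm{out}(q^1)$ is nonempty, the list of clause types leading to this column is a gate. Lemma 6.7 gives $d\in\mathrm{out}(q')$ with $(b;d)\in R$. Thus $d\in\mathrm{out}(q')\cap g(V)$.

4. If $(b;d)\in R$ and all $b^j$ lie in $O$, then soundness, applied to the indicator of $O$, gives $d\in O$. Hence $V^j\subseteq O$ for all $j$ implies $g(V)\subseteq O$. □

In the hard case, even approximation is out of reach. Approximating $P(e)$ within any factor would decide consistency.

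If all singletons are permitted, it is also NP-hard to approximate posterior probabilities with absolute error below $1/(2|D|)$. The argument is that of [DL93]. Visit the nodes in turn, and add the value with the largest estimate to the evidence. Consistent evidence stays consistent, so it suffices to check the final assignment.

## 7. Examples and Limits

### 7.1. Constraint satisfaction

Let $\mathcal F$ be a finite set of nonnegative rational functions on a finite domain, scaled to take values at most 1. Take one predicate with a uniform prior and no permitted observations. For each $f\in\mathcal F$, take a Boolean predicate that is true with probability $f(u)$ when its parents have the values $u$. Permit only the observation *true*, and use identity rules.

For this library, $\mathrm{INF}$ is the weighted #CSP of $\mathcal F$, up to a known factor. The problem $\mathrm{CONS}$ is the CSP of the supports. So both classical classifications are the two-layer case of ours.

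### 7.2. Positive Boolean tables

**Corollary 7.1.** *Suppose that all domains have two values, all singletons are permitted, all gates are strictly positive, and every predicate occurs in some network. If every gate depends on at most one of its arguments, then $\mathrm{INF}(\Gamma)$ takes polynomial time. Otherwise it is #P-hard.*

*Proof.* The sorts are the full domains. In the first case, Lemma 3.3 shows that all likelihoods are products of functions of single variables. So $\Gamma$ is balanced.

Conversely, let $\Gamma$ be balanced. The positive likelihood $\theta(1\mid u)$ has rank one for every split, so it is a product of functions of single variables. Suppose that two factors are nonconstant, and fix the other arguments. Then $\theta(0\mid u)$ becomes a positive matrix $1-f(u_1)h(u_2)$ with determinant
$$-(f(0)-f(1))(h(0)-h(1))\ne0.$$
This contradicts balance. □

### 7.3. Equations with constant right-hand sides

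**Corollary 7.2.** *Fix a finite algebra with finitely many operations. Consider systems of equations $t_i(x_1,\dots,x_n)=a_i$, where the $t_i$ are terms and the $a_i$ are elements. Solvability is in P or NP-complete. Counting the solutions takes polynomial time or is #P-hard. Both criteria are decidable.*

*Proof.* Use one predicate with an identity rule, a uniform prior, and one deterministic clause type for each operation. Permit all singletons. A system is then a network with evidence, and $P(e)$ is the fraction of assignments that solve it. Conversely, networks of bounded depth and in-degree unfold into terms of bounded size. Apply Theorems 4.1, 5.2 and 6.3. □

### 7.4. Programs that restrict the graph

A particular program may generate only some of the networks over its library. Under the exponential time hypothesis (ETH), the dichotomies do not extend to all such programs.

**Proposition 7.3.** *Assume ETH. There is a function-free program for which computing $P(e)$ from the database and evidence is neither polynomial nor NP-hard. The same holds for deciding whether $P(e)>0$.*

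*Proof.* Take the program

```
col(X)  | vertex(X).
on      | vertex(X).
on      | pad(X).
ok(X,Y) | edge(X,Y), col(X), col(Y), on.
```

Here `col` is uniform on three colours. With $n$ vertices, the combining rule makes `on` true exactly when there are at least $2^{\lceil\sqrt n\rceil}$ `pad` facts. The atom `ok(X,Y)` is true exactly when `on` is false or the two colours differ.

If `on` is false, inference is trivial. Otherwise $n\le(\log_2N)^2$ for inputs of size $N$, and enumeration takes time $N^{O(\log N)}$. So NP-hardness would contradict ETH. On the other hand, a polynomial algorithm would, by padding, decide 3-colourability in time $2^{O(\sqrt n)}$. This also contradicts ETH [IPZ01]. □

## 8. Related Work

### 8.1. Probabilistic inference

The closest work on Bayesian networks is that of Cozman and Mauá [CM18], who study complexity as a function of the specification language. They show that networks of conjunctions are tractable with positive evidence and PP-complete with arbitrary evidence, and dually for disjunctions. Tractability with negative findings in two-layer noisy-or networks goes back to Heckerman [Hec89]. These results concern particular kinds of gates, with probabilities that may be part of the input. We fix the probabilities and treat every library.

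Dalvi and Suciu [DS12] prove a dichotomy along a different axis. They fix a union of conjunctive queries and take a database of independent facts as input.

### 8.2. Counting constraint satisfaction

The #CSP dichotomy is due to Bulatov [Bul13]. Dyer and Richerby [DR13] gave a new proof and established decidability. Cai, Chen and Lu [CCL16] treated nonnegative weights, and Cai and Chen [CC17] complex weights.

Section 4 owes much to this work. Balance is the condition of [CCL16], imposed here only on likelihoods. Lemma 4.4 adapts the standard construction of a Mal'tsev polymorphism. Summaries combine the compact representations of [BD06,DR13] with the vector representations of [CCL16], and unions of such representations appear in [CC17].

Those algorithms add one constraint at a time and require the constraints themselves to be tractable. Example 3.5 shows that this can fail for a balanced library. Our new step is the elimination in Section 4.4, which stays within the slices and handles combining rules of unbounded arity.

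Expressing balance by a polynomial identity follows [DR13]. The refinement argument in Section 5 is in the spirit of Larsen and Skou's characterization of probabilistic bisimulation by tests [LS91].

### 8.3. Constraint satisfaction and equations

Section 6 uses the theorem of Bulatov and Zhuk as a subroutine and does not reprove it. Templates on sets of values appear, with different relations, in Feder and Vardi [FV98]. Pinnable sets play the role that cores and constants play in [BJK05].

Systems of equations with terms on both sides are ordinary CSPs [LZ06]; see [IK18] for related circuit problems. For constant right-hand sides, Klíma, Tesson and Thérien [KTT07] proved dichotomies for monoids and regular semigroups. Corollary 7.2 covers all finite algebras of finite signature.

## 9. Conclusion

Bayesian logic programs separate the tables and combining rules from the logic that connects them. We have classified the first component by the complexity of exact inference and, for regular supports, of consistency. In both cases the complexity is governed by the likelihood functions that the component can express.

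The classification covers finite domains with rational probabilities, and any amount of evidence. It leaves open continuous variables, most probable explanations, and queries with a bounded number of observations. It would also be useful to have faster tests for the two criteria.
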